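# Mapping an Anonymous Graph with a Tether as the Only Landmark

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a tethered robot that must map an unknown undirected graph with $n$ nodes and $m$ edges. Edges have local port numbers, but nodes have no names, and the only landmark is the robot's own rope, of length $L$. The rope is graduated, and it may be paid out along any walk, including one that doubles back. Let $r$ be the distance from the start node to the farthest node. For every fixed $\alpha>0$, we give a deterministic algorithm that maps the graph with $O(m+mn/L)$ edge traversals whenever $L\ge(3+\alpha)r+19$. The same method works for a fuel-constrained robot that recognizes nodes only within a single trip, given a tank slightly larger than $4r$. It also maps a graph with $p\ge 6$ distinguishable pebbles in $O(m+mn/p)$ traversals. For bounded degree, the dependence on $L$ is optimal up to a factor $\log^2(n/L)$: if $A\log n\le L\le n/A$ for a large constant $A$, then even randomized algorithms need $\Omega(n^2/(L\log^2(n/L)))$ traversals on some graphs of degree at most four and radius at most $L/5$.

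**Additional Key Words and Phrases:** Graph exploration, map construction, anonymous graphs, tethered robot

## 1. Introduction

Duncan, Kobourov, and Kumar [2006] showed that a robot tied to its start node $s$ can explore an unknown graph with $O(m)$ edge traversals, using a rope of length $(1+\alpha)r$ for any fixed $\alpha>0$. Their robot recognizes every node that it has seen before, an ability that they attribute to marks or pebbles. The rope enters their analysis only as a restriction.

A rope lying on the ground, however, is itself a mark. We ask how well it can replace all other means of recognition, and we change the model in two ways.

*Anonymity.* Nodes have no names, and the robot has no pebbles or paint. It sees only the degree of the current node and the local port numbers.

*Graduation.* The rope carries distance marks. When the robot comes upon its own rope, it can read the mark.

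A very long rope marks everything that the robot has visited, so depth-first search maps the graph at cost $O(m)$. A short rope can mark the far end of one unknown edge while the robot looks for that mark in the known part of the graph, for a total cost of $O(mn)$. Our question is what happens in between. A rope of length $L$ can mark about $L$ nodes at once, but there may never be $L$ unknown edges available to test. Moreover, a robot that presses on past an untested edge may only be walking through territory that it has already mapped.

### 1.1. Previous Work

Fuel-constrained, or piecemeal, exploration was introduced by Betke et al. [1995]. Duncan et al. [2006] solved it, and the tethered problem, at linear cost with their Closest First Exploration (CFX) algorithm. Bouchard et al. [2020] studied treasure hunting under these constraints, and Devismes et al. [2024] studied the number of traversals in excess of $m$. All of this work assumes that nodes can be recognized.

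For anonymous graphs, Dudek et al. [1991] gave a mapping algorithm of cost $O(mn)$ with one movable marker. The technique of marking the ends of unexplored edges and then searching the known graph is theirs. Chalopin et al. [2010] achieved cost $O(n^3\Delta)$, for maximum degree $\Delta$, when only the start node is marked. Bender et al. [2002] treated directed graphs, and Disser et al. [2019] determined how many pebbles an agent with little memory needs for exploration.

The closest work is by Wang et al. [2010]; see also Wang [2014]. They proposed using a string as the marker, and showed that short strings suffice for mapping and that long strings reduce its cost. We know of no earlier worst-case bound that falls in proportion to the length of the string or to the number of pebbles.

### 1.2. Our Results

We show that a rope of length $3r+19\ell$ suffices to map any graph at cost $O(m+mn/\ell)$, for every integer $\ell\ge1$. For fixed $\alpha>0$ and $L\ge(3+\alpha)r+19$, this is $O(m+mn/L)$. The robot need not know $n$, $m$, or $r$. No algorithm can map all graphs of radius $r\ge2$ with a rope shorter than $2r$.

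From CFX we borrow the plan of covering the incomplete nodes by small connected pieces and working on the closest piece. The new ingredient is a credit rule that limits how far the robot explores without knowing where it is. Under this rule, even an exploration that finds almost nothing new lets us discard the current piece, and repairing the cover costs only a constant per edge actually discovered.

We also prove a lower bound of $\Omega(n^2/(L\log^2(n/L)))$ for graphs of degree at most four, when $A\log n\le L\le n/A$. It holds for randomized algorithms, and even if the rope exceeds the radius by any prescribed constant factor. We do not prove a matching bound for dense graphs.

Section 2 defines the model. Section 3 presents and analyzes the algorithm, and Section 4 adapts it to fuel tanks and pebbles. Section 5 proves the lower bound, and Section 6 lists open problems.

## 2. Preliminaries

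Let $G$ be a simple connected graph with $n\ge2$ nodes, $m$ edges, and start node $s$. Its *radius* $r$ is the largest distance from $s$ to a node. The edges at each node $v$ have distinct *ports* $1,\dots,\deg(v)$. On arriving at a node, the robot learns its degree and the port of entry. Logarithms are to base two.

The *rope* is a walk $(v_0=s,v_1,\dots,v_j)$ with $j\le L$, and the robot stands at $v_j$. A *forward step* leaves $v_j$ through any port and appends the node reached. A *backward step* deletes $v_j$ and returns the robot to $v_{j-1}$. This is the stack discipline of Duncan et al. A forward step may retrace an edge of the rope, in which case more rope is paid out.

After each step, the robot reads the least $i$ with $v_i=v_j$. Since it remembers its readings, it knows the *pattern* of the rope, that is, which of $v_0,\dots,v_j$ are equal. The robot *maps* $G$ if it halts and outputs a copy of $G$ with the correct ports and start node. The *cost* is the number of steps.

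**Lemma 2.1.** *For $r\ge2$, no algorithm maps all graphs of radius $r$ with a rope of length $L<2r$.*

*Proof.* Take the cycles with $2r$ and $2r+1$ nodes, with port 1 always pointing clockwise. Both have radius $r$. The rope cannot close either cycle, so every sequence of steps produces the same observations in both. □

Our algorithm maintains a *map* $M$, a connected subgraph of $G$ containing $s$ that the robot knows exactly, with its ports and the degrees in $G$ of its nodes. A node of $M$ is *incomplete* if one of its edges is missing from $M$. If no node is incomplete, then $M=G$. The next fact is Lemma 3.2 of Duncan et al.

**Lemma 2.2.** *If $M\ne G$, then some incomplete node is within distance $r$ of $s$ in $M$.*

*Proof.* Follow a shortest path of $G$ from $s$ to an incomplete node. The first incomplete node on this path is reached along edges of $M$. □

The length of a walk $W$ is denoted by $|W|$. A *tour* of a connected graph is a closed walk that traverses each edge of a spanning tree twice.

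## 3. Efficient Mapping of Anonymous Graphs

Throughout this section, $\ell\ge1$ is a fixed integer.

### 3.1. Sketching and Identifying

Suppose that the robot explores a small subgraph $H$ and returns to $s$ using forward steps only. The rope then covers $H$, and its pattern tells the robot the exact structure of $H$. We call $H$ a *sketch*. The robot does not yet know which nodes of $H$ are already in $M$.

To find out, it tours a shortest-path tree of $M$ from $s$, descending by forward steps and ascending by backward steps. At each node of $M$, the reading tells it whether that node lies in $H$, and if so where. The robot then rewinds the whole rope and adds $H$ to the map. We call this procedure `identify`.

One tour costs $O(n)$, so we can afford $O(m/\ell)$ sketches. We cannot guarantee that each sketch contains $\Omega(\ell)$ new edges, because its first unknown edge may lead back into $M$. Such an edge, however, ends at an incomplete node, and thus links two parts of the frontier. Our algorithm turns these links into progress.

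### 3.2. Exploration on Credit

We maintain a collection $\mathcal W$ of walks in $M$, not necessarily disjoint, with the following invariant.

> *Cover invariant.* Every walk in $\mathcal W$ has length at most $2\ell$, and every incomplete node lies on some walk in $\mathcal W$.

Each phase removes a walk $W=(w_0,\dots,w_k)$ from $\mathcal W$ and lays the rope over it. The robot then travels along $W$ again. It starts with $\ell$ credits and earns one more for each step of $W$. At each $w_i$, it runs a depth-first search that spends one credit per edge. We call this search *probe $i$*.

The sketch $H$ initially consists of the nodes and edges of $W$. A port at a node of $H$ is *free* if its edge is not in $H$ and, in case the node lies on $W$, is not in $M$ either. The robot can always tell which ports are free.

```
CreditMap(s, ℓ)
  M ← {s};  𝒲 ← {(s)}
  while M has an incomplete node
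    let x be an incomplete node closest to s in M
    remove from 𝒲 a walk W = (w_0, ..., w_k) containing x
    sketch(W, x)
    identify
    repair
    cut each walk of 𝒲 longer than 2ℓ into
      consecutive pieces with lengths between ℓ and 2ℓ

sketch(W, x)                       // forward steps only
  MOVE from s to x along a shortest path of M
  MOVE along W to w_k, and then back along W to w_0
  H ← W;  c ← ℓ;  probe(w_0)
  for i = 1, ..., k
    MOVE to w_i;  c ← c + 1;  probe(w_i)
  MOVE along W to x, and then along the shortest path to s

probe(v)                           // forward steps only
  while c > 0 and v has a free port
    MOVE through that port, reaching a node u;  c ← c − 1
    if u is in H, add the edge to H
    otherwise add u and the edge to H, and call probe(u)
    MOVE back to v
```

It remains to define `repair`, which involves no movement. Let $M$ be the map before the phase, and let $M'=M\cup H$ be the map after it. Let $E^+$ be the set of edges of $M'$ that are not in $M$.

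An *anchor* is a node of $M$ that is not on $W$ and is an endpoint of an edge of $E^+$. An anchor was incomplete in $M$, so it lies on a walk that is still in $\mathcal W$.

A probe is *clean* if all the edges that it traverses belong to $E^+$, and *dirty* otherwise. It is *starved* if it ends with $c=0$. For $1\le h\le k$, the step from $w_{h-1}$ to $w_h$ is *kept* if there is an $i\ge h$ such that probes $h,\dots,i$ are all clean and probe $i$ is starved.

Let $J$ be the graph formed by the nodes of $W$, the edges of $E^+$ with their endpoints, and the edges of the kept steps. The procedure `repair` treats each component $Z$ of $J$ as follows.

1. If $Z$ contains an anchor, splice a tour of $Z$ into a walk of $\mathcal W$ at that anchor.
2. Otherwise, if $Z$ contains a node that is incomplete in $M'$, add a tour of $Z$ to $\mathcal W$ as a new walk.
3. Otherwise, ignore $Z$.

### 3.3. Analysis

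We first check the invariant and the rope length. We then show that $J$ is small and that `repair` seldom creates a walk. Together, these facts bound the number of phases.

**Lemma 3.1.** *Every phase preserves the cover invariant, uses at most $3r+19\ell$ units of rope, and costs at most $6n+28\ell$.*

*Proof.* Consider a node that is incomplete in $M'$. If it lies on $W$ or is not in $M$, then it belongs to $J$, and `repair` covers it. Otherwise it was incomplete in $M$ and lies on a walk other than $W$. The final cutting restores the bound on lengths.

The probes spend at most $\ell+k$ credits, with two steps per credit, and $k\le2\ell$. By Lemma 2.2, `sketch` therefore takes at most
$$2r+4k+2(\ell+k)\le 2r+14\ell$$
steps. Each node added to the map is within distance $r+k+(\ell+k)\le r+5\ell$ of $s$ in $M'$, and distances in the map never increase. Hence every shortest-path tree used by `identify` has depth at most $r+5\ell$, which gives the bound on the rope.

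The cost, including rewinding, is at most $2(2r+14\ell)+2n\le 6n+28\ell$. □

**Lemma 3.2.** *The graph $J$ has at most $2|E^+|$ edges.*

*Proof.* A probe only traverses edges that are not yet in $H$. Thus the credits spent by clean probes correspond to distinct edges of $E^+$.

Consider a maximal run of consecutive clean probes, beginning with probe $a$. If none of them is starved, the run accounts for no kept step. Otherwise, let $i$ be the last starved probe in the run. The run accounts for the kept steps with indices $\max(a,1),\dots,i$. Each of these steps earned a credit. Since $c=0$ after probe $i$, the probes $a,\dots,i$ spent at least that many credits. Summing over the runs shows that at most $|E^+|$ steps are kept. □

**Lemma 3.3.** *Rule 2 of `repair` applies to at most one component. If it applies, then $|E^+|\ge\ell$.*

*Proof.* We first show that if probe $i$ is dirty, then $w_i$ is joined in $J$ to an anchor. Consider the first edge of $M$ that the probe traverses, and let $v$ be the node from which it does so. Then $v\in M$. Also $v\notin W$, because free ports on $W$ do not belong to edges of $M$. The earlier edges of the probe lie in $E^+$ and join $w_i$ to $v$, so $v$ is an anchor.

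Now let $Z$ be a component without an anchor, and let $z\in Z$ be incomplete in $M'$. Since $z$ is not an anchor, it lies on $W$ or outside $M$. A port of $z$ that is missing from $M'$ is still free when `sketch` ends. Choose $i$ such that `probe`$(z)$ was called during probe $i$. That call left a port free, so probe $i$ is starved.

Consider the path from $w_i$ to $z$ in the recursion tree of probe $i$. Its nodes other than $w_i$ are not on $W$. Suppose that it contains an edge of $M$, and let $v$ be the far end of the last such edge. Then $v$ is in $M$ and not on $W$, so $v\ne z$. The rest of the path lies in $E^+$, which makes $v$ an anchor in $Z$. This is a contradiction. Hence the whole path lies in $E^+$, and $w_i\in Z$. By the first paragraph, probe $i$ is clean.

Let $a$ be the least index such that probes $a,\dots,i$ are all clean. If $a\ge1$, then kept steps join $w_i$ to $w_{a-1}$. Probe $a-1$ is dirty, so $Z$ would contain an anchor. Therefore $a=0$, and kept steps join $w_i$ to $w_0$. Thus $Z$ is the component of $w_0$. Moreover, the clean probes $0,\dots,i$ spent all $\ell+i$ credits available to them, so $|E^+|\ge\ell$. □

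**Lemma 3.4.** *There are at most $1+5m/\ell$ phases.*

*Proof.* Define
$$\Phi=\sum_{W\in\mathcal W}\max(|W|,\ell).$$
Initially $\Phi=\ell$, and $\Phi$ is never negative. Removing $W$ decreases $\Phi$ by at least $\ell$.

By Lemma 3.2, the tours used by `repair` have total length at most $4|E^+|$. Splicing a tour into a walk increases $\Phi$ by at most the length of the tour. Adding a tour as a new walk increases $\Phi$ by at most its length plus $\ell$. By Lemma 3.3, this happens at most once, and only if $\ell\le|E^+|$. Cutting a long walk into pieces of length at least $\ell$ leaves $\Phi$ unchanged.

A phase therefore changes $\Phi$ by at most $5|E^+|-\ell$. The sets $E^+$ of different phases are disjoint, so the number $P$ of phases satisfies $0\le\ell+5m-P\ell$. □

**Theorem 3.5.** *For every integer $\ell\ge1$, `CreditMap` maps any graph of radius $r$ with a graduated rope of length $3r+19\ell$, at cost $O(m+mn/\ell)$. Consequently, given $L$ and $0<\alpha\le1$, a robot can map every graph with $(3+\alpha)r+19\le L$ at cost*
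$$O\!\left(m+\frac{mn}{\alpha L}\right),$$
*without knowing $n$, $m$, or $r$.*

*Proof.* The algorithm halts by Lemma 3.4, and then $M=G$. Lemma 3.1 bounds the rope.

If $\ell\le m$, there are at most $6m/\ell$ phases, each of cost $O(n+\ell)$. If $\ell>m$, the first probe never runs out of credit. It is then a complete depth-first search, and the algorithm ends after one phase of cost $O(m)$.

For the second statement, take $\ell=\max(1,\lfloor\alpha L/76\rfloor)$. We have $L-3r\ge19$ and $L-3r\ge\alpha L/4$, so $3r+19\ell\le L$. □

## 4. Simple Extensions to Fuel Tanks and Pebbles

Lemmas 3.2–3.4 do not depend on how nodes are recognized. We can therefore use the algorithm with other temporary marks.

A robot with a tank of size $C$ makes *trips*, which are closed walks from $s$ of length at most $C$. Passing through $s$ need not end a trip. We say that the robot has *trip-limited recognition* if it learns the pattern of its current trip but cannot recognize nodes from earlier trips.

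**Corollary 4.1.** *Fix $0<\alpha\le1$. A robot with trip-limited recognition and a tank of size $C\ge(4+\alpha)r+25$ can map $G$ at cost $O(m+mn/C)$.*

*Proof.* Let $\ell=\max(1,\lfloor\alpha C/125\rfloor)$, so that $4r+25\ell\le C$. Each phase makes one trip for `sketch`. To implement `identify`, cut a tour of $M$ into at most $2n/\ell+1$ pieces of length at most $\ell$. For each piece, make a trip that repeats the walk of `sketch`, goes to the piece, follows it, and returns to $s$. This trip has length at most
$$(2r+14\ell)+2(r+5\ell)+\ell=4r+25\ell.$$
Since $C=O(\ell)$, a phase costs $O(n+\ell)$. The rest is as in Theorem 3.5. □

**Corollary 4.2.** *An unconstrained robot with $p\ge6$ distinguishable movable pebbles can map $G$ at cost $O(m+mn/p)$.*

*Proof.* Let $\ell=\lfloor(p-1)/5\rfloor$. A sketch has at most $(k+1)+(\ell+k)\le5\ell+1$ nodes. Drop a pebble on each node as it enters $H$, tour $M$ to identify the pebbled nodes, and collect the pebbles. A phase again costs $O(n+\ell)$. □

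## 5. A Lower Bound for Sparse Graphs

Let $\mathcal G(n,L,\kappa)$ be the class of graphs with at most $n$ nodes, maximum degree at most four, and radius at most $L/\kappa$. For $\kappa\ge5$ and $95\le L\le n$, Theorem 3.5 maps this class at cost $O(n^2/L)$. We show that this is nearly optimal.

The main difficulty is that the robot can cross several unidentified edges in a row. It may also try to locate itself by testing for cycles that it has already found.

### 5.1. Some Further Definitions

Let $\sigma_1,\sigma_2$ be independent uniformly random permutations of $\{1,\dots,N\}$. Let $B$ be the multigraph that has, for each $x$ and each $j\in\{1,2\}$, an edge with *tail* $x$ and *head* $\sigma_j(x)$. This edge has port $j$ at its tail and port $j+2$ at its head. The start node is $s=1$.

For $g\ge3$, let $G_B$ be the simple graph obtained by replacing each edge of $B$ with a path of $g$ edges. At the inner nodes of each path, port 1 points toward the head.

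Friedman [2008, Theorem 1.1] proved that, for fixed $\varepsilon>0$, with probability $1-o(1)$ all adjacency eigenvalues of $B$ except the largest have absolute value at most $2\sqrt3+\varepsilon$. Taking this bound to be $7/2$, every entry of the $j$th power of the transition matrix is at least $1/N-(7/8)^j$. Hence, with probability $1-o(1)$, the graph $G_B$ is connected and has radius at most $6g\log N$.

A *word* is a sequence of ports from $\{1,2,3,4\}$. It spells a walk from any node of $B$. A *trail* is a walk that uses no edge twice.

Fix an integer $\lambda$. A *strategy* makes a sequence of *queries*. Each query is a word of length at most $\lambda$, obtained by appending one letter to the empty word or to an earlier query. The answer is the pattern of the walk that the word spells from $s$ in $B$.

**Lemma 5.1.** *If $\lambda\ge4L/g$, then $T$ steps of a robot in $G_B$ with a rope of length $L$ can be simulated with at most $4T/g$ queries.*

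*Proof.* Cut the rope at its visits to nodes of $B$. Each resulting *excursion* stays on one subdivided edge. Call an excursion *deep* once it has gone $\lceil g/2\rceil$ edges away from the end at which it began.

The *trace* of the rope is the following word. Each deep excursion contributes the port by which it began. If it has finished by returning to the same end, it also contributes the opposite port. Other excursions contribute nothing. The trace has length at most $4L/g$. A forward step appends at most one letter to it, and a backward step restores an earlier trace. We query each trace when it first occurs.

The pattern of the trace determines the pattern of the rope. Indeed, the nodes of $B$ on the rope lie on the walk spelled by the trace, and each inner node on the rope is specified by one of these nodes, a port, and a depth. Two specifications from the same end of an edge can be compared directly. Two specifications from opposite ends can agree only if one of the excursions is deep. In that case both ends of its edge lie on the walk spelled by the trace, so they too can be compared.

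A query made when an excursion becomes deep consists of the trace at the start of that excursion, followed by its first port. Charge the query to the at least $g/2$ forward steps that laid the excursion. Each such step determines the query, so there are at most $2T/g$ queries of this kind. Every other query extends a word of this kind by the opposite port. This at most doubles the count. □

### 5.2. Surprises

From now on, $N\to\infty$ and $\lambda=\Theta(\log N)$. Our first lemma is an edge-exposure argument in the style of Broder and Shamir [1987].

**Lemma 5.2.** *Let $K$ be a possible set of edges of $B$, let $u$ be a word with $|K|+|u|\le N/2$, and let $a,b$ be nodes. Given $K\subseteq B$, the probability that $u$ spells a trail from $a$ to $b$ that uses an edge outside $K$ is at most $2/N$.*

*Proof.* Follow $u$ backward from $b$ for as long as the edges are in $K$. If this exhausts $u$, the event is impossible. Otherwise we stop at a node $b'$, unable to undo some step $j$. The event requires step $j$ of the walk from $a$ to reach $b'$ by an edge outside $K$.

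Expose the first $j-1$ steps of that walk. For the walk to be a trail, step $j$ must use an edge that is still unexposed. Its other end is then uniform over at least $N/2$ nodes. □

A *shape* is a rooted subtree, with at most $\lambda$ edges, of the infinite 4-regular tree whose ports are paired as in $B$. Each nonroot node of a shape gives a word, namely that of the path from the root. For a shape $S$ and an edge set $K$, let $F_K(S)$ be the set of nodes from which one of these words spells a closed trail in $K$.

Call $K$ *good* if $|F_K(S)|\le11\lambda^2$ for every shape $S$. Subsets of good sets are good.

**Lemma 5.3.** *With probability $1-o(1)$, the edge set of $B$ is good.*

*Proof.* Fix $S$ and put $q=11\lambda$. Scan, in a fixed order, the at most $N\lambda$ pairs consisting of a node and a word of $S$. Select a pair if it spells a closed trail containing an edge that is on no previously selected trail.

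Every node of $F_B(S)$ lies on a selected trail. Thus, if fewer than $q$ pairs are selected, then $|F_B(S)|\le q\lambda$.

For any fixed set of $q$ pairs, expose their walks in scanning order and apply Lemma 5.2 to each. The probability that they are the first $q$ selected pairs is at most $(2/N)^q$. So $q$ or more pairs are selected with probability at most
$$\binom{N\lambda}{q}\Big(\frac2N\Big)^q\le\Big(\frac{2e}{11}\Big)^q\le2^{-11\lambda}.$$
A shape is determined by the word of a tour, so there are at most $2\cdot16^\lambda$ shapes. A union bound completes the proof. □

We let a referee maintain a set $K$ of revealed edges, initially empty. Together with $s$, these edges will always form a connected graph. Its *unfolding* $U(K)$ is obtained by hanging an infinite tree on each unused port, so that every node has four ports, paired as in $B$. There is a port-preserving map $\varphi:U(K)\to B$ that is the identity on $K$.

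A query is a *surprise* if $\varphi$ is not injective on the nodes of the walk that it spells in $U(K)$. If a query is not a surprise, its answer can be computed from $K$. After a surprise, the referee adds all edges of the query's walk in $B$ to $K$, and this determines the answer.

Enlarging $K$ can only identify more positions of a walk in $U(K)$, and every such identification also holds in $B$. It follows that an earlier query is never a surprise with respect to the current $K$. Thus, whenever a query $w$ is a surprise, the following event occurs.

> $\mathcal S(K,w)$: the map $\varphi$ is injective on the nodes of the walk of $w$ without its last letter, but not on the nodes of the walk of $w$.

**Lemma 5.4.** *If $K$ is good, $|K|\le N/4$, and $|w|\le\lambda$, then*
$$\Pr[\mathcal S(K,w)\mid K\subseteq B]\le\rho:=24\lambda^2/N.$$

*Proof.* Let $Y$ be the subgraph of $U(K)$ traced by $w$, and let $y$ be the last node of the walk. Suppose that the event occurs. Then $y$ is visited only once, so it is a leaf of $Y$, and $\varphi(y)=\varphi(z)$ for another node $z$ of $Y$.

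The map $\varphi$ is injective on the edges of $Y$. Otherwise, two edges would have distinct tails with equal images and distinct heads with equal images. Both pairs would contain $y$, which is impossible for a leaf.

The *stem* of a node in a hanging tree is its path from $K$. Nodes of $K$, including $s$, have empty stems. The graph $Y$ contains the stems of all its nodes, and the first edge of a nonempty stem maps outside $K$. The stems of $y$ and $z$ are not both empty, since $\varphi$ is the identity on $K$. There are three cases.

*Case 1. The stems share no edge.* The stem of $z$, followed by the reversed stem of $y$, gives a fixed word. In $B$, this word spells a trail between two fixed nodes of $K$ that uses an edge outside $K$. For each $z$, Lemma 5.2 bounds the probability by $2/N$.

Otherwise, the stems share a nonempty initial part, ending at a node $v$. The tree path from $v$ to $z$, followed by the tree path from $y$ to $v$, maps to a closed trail. This trail shares no edge with the image of the stem of $v$.

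*Case 2. The closed trail has an edge outside $K$.* Expose the image of the stem of $v$, and apply Lemma 5.2 with $a=b=\varphi(v)$. For each $z$, the probability is again at most $2/N$.

*Case 3. The closed trail lies in $K$.* Let $S$ be the part of $Y$ in the hanging tree of $y$, rooted at $y$. This shape depends only on $K$ and $w$. The path from $y$ to $z$ shows that $\varphi(y)\in F_K(S)$. On the other hand, the stem of $y$ maps to a trail that starts at a fixed node, uses an edge outside $K$, and ends at $\varphi(y)$. By Lemma 5.2, this case has total probability at most $11\lambda^2\cdot2/N$.

There are at most $\lambda$ choices of $z$, and each belongs to Case 1 or to Cases 2 and 3. The total is at most $(2\lambda+22\lambda^2)/N\le\rho$. □

### 5.3. Analysis

Put $h=\lfloor N/(4\lambda)\rfloor$ and $Q=\lfloor h/(6\rho)\rfloor$, so that $Q=\Theta(N^2/\lambda^3)$.

**Lemma 5.5.** *A deterministic strategy with at most $Q$ queries outputs a copy of $B$ with probability $o(1)$.*

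*Proof.* Fix a set of at most $h$ query times. Run the strategy under the assumption that the surprises occur at exactly these times. That is, reveal the query's walk at each chosen time, and answer all other queries from the current unfolding.

Let $K_0=\emptyset,K_1,K_2,\dots$ be the successive revealed sets. Each has at most $h\lambda\le N/4$ edges. The query $w_i$ at the $i$th chosen time is determined by $K_0,\dots,K_{i-1}$, and so is whether the events $\mathcal S(K_{j-1},w_j)$ occurred for $j<i$. Conditioning on this history is exactly conditioning on $K_{i-1}\subseteq B$, because the assumed run never checks its other answers against $B$.

Suppose first that $B$ is good and that the real run has at least $h$ surprises. Choose the times of the first $h$. Up to the last of these times, the assumed run agrees with the real one. Every $K_{i-1}$ is then good, and every $\mathcal S(K_{i-1},w_i)$ occurs. By Lemma 5.4 and a union bound over the times, this has probability at most
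$$\binom Qh\rho^h\le\Big(\frac{eQ\rho}{h}\Big)^h\le2^{-h}.$$

Suppose instead that the real run has fewer than $h$ surprises. There are at most $(Q+1)^h\le N^{N/2}$ choices for their times. For each choice, the output of the assumed run is determined by the revealed history. Given that history, the pair $(\sigma_1,\sigma_2)$ is uniform over at least $(N!)^2/N^{N/4}$ possibilities, of which at most $N!$ are isomorphic to the output. The probability of success in this case is therefore at most $N^{3N/4}/N!=o(1)$.

Lemma 5.3 covers the remaining case, in which $B$ is not good. □

**Theorem 5.6.** *For every constant $\kappa\ge1$ there is a constant $A$ such that the following holds whenever $A\log n\le L\le n/A$. Any randomized algorithm that uses a graduated rope of length $L$, and maps each graph in $\mathcal G(n,L,\kappa)$ with probability at least $2/3$, has expected cost*
$$\Omega\!\left(\frac{n^2}{L\log^2(n/L)}\right)$$
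*on some graph of the class.*

*Proof.* Let $t=n/L$, and set
$$N=\lfloor t\log t\rfloor,\qquad g=\Big\lfloor\frac{L}{12\kappa\log t}\Big\rfloor,\qquad\lambda=\Big\lceil\frac{4L}{g}\Big\rceil.$$
For large $A$, the number $N$ is large, $g\ge3$, and $\lambda=\Theta(\log N)$. The graph $G_B$ has at most $2Ng\le n$ nodes. With probability $1-o(1)$, it is connected and has radius at most $6g\log N\le L/\kappa$, so it belongs to the class.

Suppose that the expected cost is at most $gQ/12$ on every graph of the class. By Markov's inequality, on each such graph the algorithm succeeds within $gQ/4$ steps with probability at least $1/3$. Fix its random bits so that it does so with probability at least $1/3-o(1)$ over $B$, and stop it after $gQ/4$ steps.

A map of $G_B$ determines $B$ up to isomorphism. Lemma 5.1 thus gives a deterministic strategy with at most $Q$ queries that contradicts Lemma 5.5. Finally,
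$$gQ=\Theta\!\left(\frac{L}{\log t}\cdot\frac{t^2\log^2t}{\log^3t}\right)=\Theta\!\left(\frac{n^2}{L\log^2t}\right).\qquad\square$$

A tethered robot can simulate a trip by paying out rope throughout and rewinding at the end. This doubles the cost, and gives the following.

**Corollary 5.7.** *Theorem 5.6 also holds for a robot with trip-limited recognition and a tank of size $C=L$.*

## 6. Conclusion and Open Problems

A graduated tether slightly longer than $3r$ can replace node names, at cost $O(m+mn/L)$. On graphs of bounded degree, and in the range of Theorem 5.6, this is optimal up to a factor $\log^2(n/L)$. Several questions remain.

— Mapping is impossible in general with $L<2r$, while our algorithm needs $L>3r$. Can the cost $O(m+mn/L)$ be achieved with $L=(2+\alpha)r$?

— Can the logarithmic factors be removed from the lower bound? Is $\Omega(mn/L)$ necessary for dense graphs? Our proof relies on subdividing edges, so it applies only to sparse graphs.

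— Our robot reads the marks on its rope and may leave the rope slack. What is the cost if it senses only the presence of the rope, or if retracing an edge always reels the rope in?

— Is Corollary 4.2 optimal? Theorem 5.6 does not apply there, since a robot with pebbles may walk arbitrarily far between dropping a pebble and finding it.
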